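\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\Pc}{\mathcal P_c}
\newcommand{\full}{\mathrm{full}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\,\mathrm d}

\title{Order Barriers for Gaussian-Mixture Reverse Kernels in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

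\begin{document}
\maketitle

\begin{abstract}
We determine how fast the path-space KL error of a diffusion model can decay
with the number $T$ of steps when each reverse kernel is a mixture of $K$
Gaussians. On the line the rate is exactly $T^{-2K}$: it is attained for every
compactly supported target, and for generic targets no choice of weights,
means, variances or time grid does better. In dimension $D$, the rate $T^{-n}$
takes $\Theta(D^{n-2})$ components with full covariances and $\Theta(D^{n-1})$
with diagonal covariances. In both classes, the first gain in order over a
single Gaussian occurs at $D-O(\sqrt D)$ components. The proofs decompose the
path error into static mixture approximation problems and reduce these to the
Taylor polynomials of positive sums of Gaussian functions.
\end{abstract}

\tableofcontents

\section{Introduction}

An order barrier limits the accuracy of a family of numerical schemes, however
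its free coefficients are tuned. The oldest example is quadrature, where $K$
nodes can integrate all polynomials of degree $2K-1$ but not all those of
degree $2K$. We find the corresponding barrier for \emph{diffusion samplers
with Gaussian-mixture steps}.

The accuracy of a reverse chain is measured here by the KL divergence between
the true and the modeled path laws. This is the excess value of the variational
training loss, and it also controls the error of guided sampling
\cite{ho,akhtar}. With $T$ standard isotropic Gaussian steps it is in general
of order $1/T$ \cite[Theorem~7]{chen}. Akhtar, El Gadarri, Farias and Jozefiak
\cite{akhtar} improved this to $O(T^{-2})$ by matching the full covariance of
each step. Gaussian-mixture kernels were proposed to remove the error that a
single Gaussian leaves \cite{gms,smd}, and they help in experiments. It has
remained open what order of convergence they achieve. For fixed $K\ge2$ we know
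of no earlier rate better than that of one Gaussian, and of no lower bound.

We answer this question with the method that Ishtiaque, Haque, Alam and Jahara
\cite{source} use to prove universality. They split the path error as
\[
\text{terminal mismatch}+\textstyle\sum_{i=1}^T\text{static mixture approximation error}_i ,
\]
solve each static problem by a mixture that depends on the target, and then
replace its parameters by ReLU networks. They keep $T$ fixed and let the number
of components grow, so that the theory of Norets \cite{norets} applies. In our
problem $K$ is fixed and the steps shrink. We show that the static problem is
then governed by the Taylor polynomials of sums $\sum_{j\le K}w_je^{Q_j}$ with
$w_j\ge0$ and $Q_j$ quadratic. This gives three results.
\begin{enumerate}[label=(\roman*)]
\item On the line the order is exactly $2K$ (Theorem~\ref{thm:line}). A count
of parameters would predict $3K-1$, which is wrong for every $K\ge2$.
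\item For fixed $n\ge2$, order $n$ in dimension $D$ takes $\Theta(D^{n-2})$ full
or $\Theta(D^{n-1})$ diagonal components (Theorem~\ref{thm:dim}).
\item For generic targets, up to $D+1-\sqrt{2D}$ diagonal components still have
order one, and up to $D+1-\sqrt{6D}$ full components still have order two
(Corollary~\ref{cor:nogain}). Both thresholds are sharp up to $O(\sqrt D)$.
\end{enumerate}

\paragraph{Scope of the result.}
We work at the population level, on a fixed window of positive noise levels,
and let $T\to\infty$. Constants in the rates depend on $D$, $K$, the window and
the target. The lower bounds hold for all time grids and all measurable choices
of the mixture parameters, hence for every training method. They concern the
path error; the error of the output alone can be smaller. The upper bounds
apply to both errors.

\paragraph{Relation to prior work.}
The closest result is the $O(T^{-2})$ bound of \cite{akhtar}, which is the case
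$K=1$ of our upper bound. That paper also observes numerically that a diagonal
covariance gives only the rate $1/T$, and notes that little analysis of this
case is available. Corollary~\ref{cor:nogain} proves this rate for the larger
class of diagonal mixtures proposed in \cite{gms}. Mixture schemes of weak
order two for stochastic differential equations appear in \cite{llmw}. The
high-accuracy samplers of \cite{ccdr} use rejection steps and lie outside the
class studied here.

The static problem is related to the method of moments. Lindsay \cite{lindsay}
matches $2K$ moments by $K$ Gaussians of common variance, except in degenerate
cases where an atom escapes to infinity. Di Dio \cite{didio1} shows that $K+1$
Gaussians always suffice, and gives the parameter count that we use in higher
dimension. We need $K$ components with uniformly bounded parameters, and obtain
them by a topological argument. Arbitrary moments of order $n$ can require
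nearly $\binom{D+n}{n}$ Gaussians \cite{didio2}; we save a factor $D^2$ because
short steps are nearly Gaussian. Our lower bound on the line adapts the
heat-flow count of sign changes due to Kalai, Moitra and Valiant \cite{kmv}.
Zhang and Zhang \cite{zhang} used such a count to prove the Ho--Nguyen
conjecture, which corresponds to a gap starting at order one in
Lemma~\ref{lem:gap}. We need gaps at every position, because we must control
components whose parameters diverge.

\paragraph{Organization.}
The error is defined in \S\ref{sec:setup} and the static problem is solved in
\S\ref{sec:static}. The order theorems follow in \S\ref{sec:main}, and
\S\ref{sec:conclusion} lists what remains open. The longer proofs are in
\S\ref{sec:proofs}, and \S\ref{sec:example} treats two explicit targets.

\section{Reverse chains and path-space error}\label{sec:setup}

\subsection{Forward chain and true reverse kernels}

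Let $\Pc$ be the set of compactly supported probability measures on $\R^D$,
with the total variation topology. Write $\varphi_t$ for the density of
$\mathcal N(0,tI_D)$, and $\varphi=\varphi_1$. For a target $\mu\in\Pc$ put
$p_t=\mu*\varphi_t$. A window $0<\tau_0<\tau_1<\infty$ is fixed throughout.

A grid $\tau_0=t_0<\dots<t_T=\tau_1$ has steps $h_i=t_i-t_{i-1}$. The forward
chain starts from $X_0\sim p_{\tau_0}$ and has independent increments
$X_i-X_{i-1}\sim\varphi_{h_i}$. The true reverse kernel of a step $[t,t+h]$ is
\begin{equation}\label{eq:reverse}
r_{t,h}(y\mid x)=\frac{p_t(y)\,\varphi_h(x-y)}{p_{t+h}(x)} .
\end{equation}

\subsection{Mixture models and their error}

\begin{definition}[$K$-component reverse model]
Such a model consists of an initial law $\nu$ for $X_T$ and kernels
$q_i(\cdot\mid x)$, $1\le i\le T$, for $X_{i-1}$ given $X_i=x$. Each kernel is
a mixture of $K$ nondegenerate Gaussians whose weights, means and covariances
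are measurable functions of $x$. Zero weights are allowed. In the \emph{full}
class the covariances are arbitrary. In the \emph{diagonal} class they are
diagonal.
\end{definition}

Let $\mathsf P$ and $\mathsf Q$ be the true and the modeled laws of
$(X_0,\dots,X_T)$. As in \cite[\S2]{source}, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(\mathsf P\|\mathsf Q)=\KL(p_{\tau_1}\|\nu)
+\sum_{i=1}^T\E_{x\sim p_{t_i}}
\KL\bigl(r_{t_{i-1},h_i}(\cdot\mid x)\,\|\,q_i(\cdot\mid x)\bigr).
\end{equation}

\begin{definition}[Optimal discretization error]
$\cE_K(\mu,T)$ is the infimum of the sum over $i$ in \eqref{eq:chain}, taken
over all grids with $T$ steps and all $K$-component models. A superscript
$\full$ or $\diag$ specifies the class. Statements without a superscript hold
for either class.
\end{definition}

\begin{remark}[Variance-preserving chains]
A DDPM chain differs from ours by a deterministic scalar rescaling of each
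$X_i$. This preserves KL divergence and both mixture classes, so the results
apply to it as well.
\end{remark}

\begin{lemma}[Neural realization]\label{lem:relu}
The value of $\cE_K(\mu,T)$ is unchanged if the softmax logits, the means and
the matrix logarithms of the covariances are required to be ReLU networks.
\end{lemma}
\begin{proof}
Fix a step and a kernel with finite error. Replacing each weight $w_j$ by
$(1-\eta)w_j+\eta/K$ costs at most $-\log(1-\eta)$. The listed parameters then
form a measurable map $\vartheta(x)$ into a Euclidean space.

The density $r_{t,h}(\cdot\mid x)$ is a mixture of Gaussians with variance
$th/(t+h)$ and means $(tx+hz)/(t+h)$, where $z\in\operatorname{supp}\mu$. Hence
its KL divergence to the mixture with parameter $\vartheta$ is continuous in
$\vartheta$, and is at most $C_M(1+|x|^2)$ for $|\vartheta|\le M$. Setting
$\vartheta(x)=0$ where $|\vartheta(x)|>M$ therefore costs $o(1)$ as
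$M\to\infty$. A bounded measurable map is an almost-everywhere limit of
uniformly bounded continuous piecewise affine maps, and these are ReLU networks
\cite{arora}. Dominated convergence finishes the proof.
\end{proof}

\section{Gaussian-mixture reverse kernels at small step size}\label{sec:static}

\subsection{Stepwise reduction to Taylor polynomials}

Let $J_n$ be the space of polynomials of degree at most $n$ on $\R^D$. The
\emph{jet} $j_nF\in J_n$ is the Taylor polynomial of $F$ at the origin. Put
$\cQ=J_2$ for the full class. For the diagonal class, let $\cQ\subset J_2$
consist of the polynomials with no terms $u_iu_l$, $i\ne l$.

\begin{definition}[$K$-sums]
A \emph{$K$-sum} is a function
\[
G=\sum_{j=1}^Kw_je^{Q_j},\qquad w_j\ge0,\quad Q_j\in\cQ,\quad Q_j(0)=0 .
\]
The quadratic parts may have any sign. The \emph{size} of the sum is the
largest absolute value of a coefficient of the $Q_j$. We write
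$\cS_{K,n}\subset J_n$ for the set of jets of $K$-sums.
\end{definition}

\begin{definition}[Matching and obstruction]
$K$-sums \emph{match at order $n$} if every bounded set of elements of $J_n$
with constant term $1$ consists of jets of $K$-sums of uniformly bounded size.
They are \emph{obstructed at order $n$} if some element of $J_n$ with positive
constant term lies outside the closure $\overline{\cS_{K,n}}$.
\end{definition}

\begin{remark}[Scaling]\label{rem:scale}
The class of $K$-sums is preserved by dilations $G(u)\mapsto G(Au)$, $A>0$, and
by multiplication by $e^Q$, $Q\in\cQ$. A small enough dilation moves any
bounded set of jets with constant term $1$ into a given neighborhood of $1$.
To prove matching, it therefore suffices to cover a neighborhood of a single
jet $j_ne^Q$ by $K$-sums of bounded size.
\end{remark}

The next two propositions turn these properties into rates.

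\begin{proposition}[Upper bound from matching]\label{prop:upper}
If $K$-sums match at order $n\ge1$, then $\cE_K(\mu,T)=O(T^{-n})$ for every
$\mu\in\Pc$. The bound is attained on the uniform grid, and it is uniform over
targets supported in a given ball.
\end{proposition}
This is proved in Appendix~\ref{sec:proof-upper}.

\begin{proposition}[Lower bound from one point]\label{prop:lower}
Let $n\ge1$, and suppose that
\begin{equation}\label{eq:bad}
j_n\bigl[p_t(x+\cdot)\bigr]\notin\overline{\cS_{K,n}}
\quad\text{for some }t\in[\tau_0,\tau_1],\ x\in\R^D .
\end{equation}
Then there is $c>0$ with $\cE_K(\mu,T)\ge c\,T^{-(n-1)}$ for all $T\ge1$.
\end{proposition}
This is proved in Appendix~\ref{sec:proof-lower}. The closure appears in
\eqref{eq:bad} because a small KL error places no bound on the parameters of a
component with small weight.

\begin{lemma}[Generic targets]\label{lem:generic}
If $K$-sums are obstructed at order $n$, the targets satisfying \eqref{eq:bad}
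form an open dense subset of $\Pc$. If $\cS_{K,n}$ has empty interior, they are
also open and dense among the targets supported in any given closed ball.
\end{lemma}
\begin{proof}
The derivatives of $\varphi_t$ are bounded, so the jet in \eqref{eq:bad}
depends continuously on $\mu$. This gives openness.

Take $P\notin\overline{\cS_{K,n}}$ with $P(0)>0$. Let $f$ be a compactly
supported probability density equal to a positive multiple of $P$ near $0$, and
put $f_A(x)=A^{-D}f(x/A)$. Then
\begin{equation}\label{eq:dilate}
A^D(f_A*\varphi_{\tau_0})(Au)=(f*\varphi_{\tau_0/A^2})(u),
\end{equation}
and the jet of the right side tends to $j_nf$ as $A\to\infty$. By scaling,
$f_A$ satisfies \eqref{eq:bad} at $(\tau_0,0)$ for large $A$. For any
$\mu\in\Pc$ and $\eta\in(0,1)$, the target $(1-\eta)\mu+\eta f_A(\cdot-z)$ then
satisfies \eqref{eq:bad} at $(\tau_0,z)$ once $|z|$ is large. This gives
density.

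For the last claim, center the ball at $0$. The set $\cS_{K,n}$ is a
semialgebraic cone. If its interior is empty, it lies in the zero set of a
nonzero homogeneous polynomial $\Psi$. As $z$ ranges over the ball, the jets of
$\varphi_{\tau_0}(u-z)\propto e^{-|u|^2/2\tau_0}e^{z\cdot u/\tau_0}$ span
$J_n$, so their positive combinations contain an open set. Hence
$\Psi(j_n[\mu_1*\varphi_{\tau_0}])\ne0$ for some probability measure $\mu_1$ on
the ball. Along any segment $(1-\eta)\mu+\eta\mu_1$, this expression is a
nonzero polynomial in $\eta$. It is therefore nonzero for all small $\eta>0$.
\end{proof}

\subsection{Matching and obstruction on the line}

In this subsection $D=1$. The two classes coincide, and the terms of a sum have
the form $w_je^{a_ju+b_ju^2/2}$.

\begin{proposition}[Matching at order $2K$]\label{prop:match1}
On the line, $K$-sums match at order $2K$.
\end{proposition}
This is proved in Appendix~\ref{sec:proof-match1}. The obstruction at the next
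order comes from the following property.

\begin{lemma}[Gaps in the Taylor series]\label{lem:gap}
A nonconstant $L$-sum on the line cannot have $2L$ consecutive vanishing Taylor
coefficients at the origin.
\end{lemma}
This is proved in Appendix~\ref{sec:proof-gap}. The coefficients of $1+u$ of
orders $2,\dots,2K+1$ vanish, so the lemma shows that
$1+u\notin\cS_{K,2K+1}$. We need the following stronger statement.

\begin{proposition}[Obstruction at order $2K+1$]\label{prop:ramp}
On the line, $1+u\notin\overline{\cS_{K,2K+1}}$.
\end{proposition}
This is proved in Appendix~\ref{sec:proof-ramp}. The main step shows that $L$
terms with diverging parameters can affect only the top $2L$ coefficients of a
limiting jet.

\subsection{Matching and obstruction in higher dimension}

\begin{proposition}[Sufficient numbers of terms]\label{prop:matchD}
$K$-sums match at order $n$ in each of the following cases:
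\begin{enumerate}[label=(\roman*)]
\item the full class, $n\ge3$ and $K=(n-1)\binom{D+n-3}{n-2}$;
\item the diagonal class, $2\le n\le D+1$ and $K=n^{n-1}\binom{D}{n-1}$;
\item the full class, $n=3$ and $K=D+1$;
\item the diagonal class, $n=2$ and $K=D$.
\end{enumerate}
\end{proposition}
This is proved in Appendix~\ref{sec:proof-matchD}.

\begin{proposition}[Insufficient numbers of terms]\label{prop:thin}
The set $\cS_{K,n}$ has empty interior, and $K$-sums are obstructed at order
$n$, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item either class, and $K\dim\cQ<\binom{D+n}{n}$;
\item the full class, $n=3$ and $K\le D+1-\sqrt{6D}$;
\item the diagonal class, $n=2$ and $K\le D+1-\sqrt{2D}$.
\end{enumerate}
\end{proposition}
\begin{proof}
A semialgebraic set with empty interior is nowhere dense, so it suffices to
prove the first assertion. In case (i), $\cS_{K,n}$ is the image of a
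polynomial map with fewer than $\dim J_n$ variables.

For the other cases put $m=D-K+1$. On jets with positive constant term, the map
taking a jet to the degree-$n$ part of its logarithm is open. It suffices to
show that the image of the nonzero jets in $\cS_{K,n}$ under this map has
positive codimension. Write $Q_j(u)=a_j\cdot u+u^\top B_ju/2$.

(ii) The subspace $\{u:a_1\cdot u=\dots=a_K\cdot u\}$ has dimension at least
$m$. On it, $G$ is $e^{a_1\cdot u}$ times an even function. Therefore
\begin{equation}\label{eq:subspace}
\text{the cubic part of $\log G$ vanishes on a subspace of dimension $D-K+1$.}
\end{equation}
Vanishing on a given $m$-dimensional subspace imposes $\binom{m+2}{3}$
independent conditions on a cubic form, and these subspaces form a family of
dimension $m(D-m)$. The codimension is positive because
$\binom{m+2}3>m^3/6\ge mD$. This is the usual count of linear spaces on a
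hypersurface; see \cite{debarre}.

(iii) Normalize $G(0)=1$. The Hessian of $\log G$ at $0$ is $\sum_jw_jB_j$ plus
the covariance of the measure $\sum_jw_j\delta_{a_j}$. It is thus a diagonal
matrix plus a symmetric matrix of corank at least $m$. Such sums have
codimension at least $m(m+1)/2-D>0$. This is Ledermann's count in factor
analysis \cite{ledermann}.
\end{proof}

\section{Main order theorems and consequences}\label{sec:main}

\begin{theorem}[Exact order on the line]\label{thm:line}
Let $D=1$ and $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every $\mu\in\Pc$ satisfies $\cE_K(\mu,T)=O(T^{-2K})$.
\item For every $\mu$ in an open dense subset of $\Pc$, there is $c>0$ such
that $\cE_K(\mu,T)\ge c\,T^{-2K}$ for all $T\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Propositions~\ref{prop:match1} and~\ref{prop:upper}. For
(ii), combine Proposition~\ref{prop:ramp}, Lemma~\ref{lem:generic} and
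Proposition~\ref{prop:lower}, with $n=2K+1$.
\end{proof}

In general dimension, let $K_n(D)$ be the least $K$ such that
$\cE_K(\mu,T)=O(T^{-n})$ for all $\mu\in\Pc$. Taking the logarithm of a jet
shows that one term matches at order $1$ in the diagonal class and at order $2$
in the full class. Hence $K_1^{\diag}(D)=K_2^{\full}(D)=1$.

\begin{theorem}[Number of components for a given order]\label{thm:dim}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Full covariances.} For $n\ge3$ and $D\ge1$,
\[
\binom{D+n}{n}\Big/\binom{D+2}{2}\le K_n^{\full}(D)\le(n-1)\binom{D+n-3}{n-2}.
\]
Thus $K_n^{\full}(D)$ is $\Theta(D^{n-2})$ for fixed $n$, and $\Theta(n^D)$ for
fixed $D$.
\item \textbf{Diagonal covariances.} For $2\le n\le D+1$,
\[
\frac1{2D+1}\binom{D+n}{n}\le K_n^{\diag}(D)\le n^{n-1}\binom{D}{n-1}.
\]
Thus $K_n^{\diag}(D)$ is $\Theta(D^{n-1})$ for fixed $n$.
\item \textbf{First gain in order.} For $D\ge1$,
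\[
D+1-\sqrt{2D}<K_2^{\diag}(D)\le D,\qquad
D+1-\sqrt{6D}<K_3^{\full}(D)\le D+1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Propositions~\ref{prop:matchD}
and~\ref{prop:upper}. The dimension of $\cQ$ is $\binom{D+2}2$ in the full
class and $2D+1$ in the diagonal class. So if $K$ violates one of the lower
bounds, Proposition~\ref{prop:thin} applies. Lemma~\ref{lem:generic} and
Proposition~\ref{prop:lower} then give a target with
$\cE_K(\mu,T)\ge cT^{-(n-1)}$.
\end{proof}

\begin{corollary}[Small mixtures gain no order]\label{cor:nogain}
Fix $K$ and a closed ball in $\R^D$. For an open dense set of targets supported
in that ball, as $T\to\infty$,
\begin{align*}
\cE_K^{\diag}(\mu,T)&=\Theta(T^{-1})&&\text{if }1\le K\le D+1-\sqrt{2D},\\
\cE_K^{\full}(\mu,T)&=\Theta(T^{-2})&&\text{if }1\le K\le D+1-\sqrt{6D}.
\end{align*}
\end{corollary}
\begin{proof}
One component attains the upper bounds. The lower bounds follow from
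Proposition~\ref{prop:thin}, the second part of Lemma~\ref{lem:generic}, and
Proposition~\ref{prop:lower}.
\end{proof}

For instance, two diagonal components have order one as soon as $D\ge4$.

\begin{remark}[Neural models and output error]
By Lemma~\ref{lem:relu}, all three results hold for models parameterized by
ReLU networks of unrestricted size. By \eqref{eq:chain} and data processing,
each upper bound, increased by the terminal mismatch $\KL(p_{\tau_1}\|\nu)$,
also bounds the KL divergence from $p_{\tau_0}$ to the output law.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The stepwise decomposition of \cite{source} also determines convergence orders,
once each static problem is expressed through Taylor polynomials. On the line,
every additional component gains exactly two orders. In high dimension, about
$D$ components are needed for the first gain, and each further order multiplies
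their number by a factor of order $D$. For generic targets, small mixtures can
therefore improve the asymptotic path error by at most a constant factor.

Some questions remain. Apart from the cases in Theorem~\ref{thm:dim}(iii), we
have found the growth of $K_n(D)$ only up to constant factors. We have not
bounded the network sizes or tracked the constants as $\tau_0\to0$. The results
also leave room for large benefits from mixtures when there are only a few
steps.

\appendix
\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:proof-upper}

Constants here depend only on $D,K,n$, the window, and the radius of a ball
containing the support of $\mu$. For $t\in[\tau_0,\tau_1]$ write
\[
\ell(x):=\log p_t(x)=-\frac{|x|^2}{2t}
+\log\int e^{x\cdot z/t-|z|^2/2t}\mu(\mathrm dz)+\text{const}.
\]
The derivatives of order $k\ge1$ of the second term are $t^{-k}$ times
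cumulants of a probability measure on the ball. Hence the derivatives of $\ell$
of orders $2,\dots,n+1$ are bounded uniformly in $t$ and $x$.

\paragraph{Recentering the step.}
Let $h=\varepsilon^2$ be small. The function $y\mapsto\ell(y)-|y-x|^2/2h$ is
strongly concave. Its maximizer $\hat x$ is continuous in $x$ and satisfies
$\hat x-x=h\nabla\ell(\hat x)$. By \eqref{eq:reverse}, in the variable
$v=(y-\hat x)/\varepsilon$ the true kernel has density proportional to
\[
f(v)=\varphi(v)F(\varepsilon v),\qquad
F(u)=\exp\bigl(\ell(\hat x+u)-\ell(\hat x)-\nabla\ell(\hat x)\cdot u\bigr).
\]
The jets $j_nF$ form a bounded set and have constant term $1$. Choose a $K$-sum
$G$ of bounded size with $j_nG=j_nF$. Its weights sum to $1$. The choice can be
made measurably in $x$, since a continuous map on a compact metric space has a
Borel right inverse on its image. For small $\varepsilon$, the function
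$g(v)=\varphi(v)G(\varepsilon v)$ is proportional to a Gaussian mixture of the
required class. We take this mixture as the model kernel.

\paragraph{The one-step error.}
Both $F$ and $G$ are at least $C^{-1}e^{-C|u|^2}$, and their derivatives of
order $n+1$ are at most $Ce^{C|u|^2}$ in absolute value. Taylor's theorem gives
$|F(u)-G(u)|\le C|u|^{n+1}e^{C|u|^2}$. Put $Z_f=\int f$ and $Z_g=\int g$, and
note that $Z_f$ is bounded below. Using $\log s\le s-1$ twice,
\begin{align*}
\KL\Bigl(\frac f{Z_f}\Bigm\|\frac g{Z_g}\Bigr)
&=\frac1{Z_f}\int f\log\frac fg+\log\frac{Z_g}{Z_f}
\le\frac1{Z_f}\int\frac{(f-g)^2}{g}\\
&\le C\varepsilon^{2n+2}\int\varphi(v)|v|^{2n+2}e^{C\varepsilon^2|v|^2}\dd v
\le Ch^{n+1}
\end{align*}
for small $h$, uniformly in $t$ and $x$. Summing over the uniform grid gives
$O(T^{-n})$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:proof-lower}

Give $J_n$ the norm $\max_{|\alpha|\le n}|\partial^\alpha P(0)|$. By
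\eqref{eq:bad} and continuity, there are an interval $I\subset[\tau_0,\tau_1]$
of positive length, a ball $U$ and $\delta>0$ such that
\begin{equation}\label{eq:dist}
\operatorname{dist}\bigl(j_n[p_{t'}(x+\cdot)],\cS_{K,n}\bigr)\ge\delta
\qquad(t'\in I,\ x\in U).
\end{equation}
Put $\kappa=|I|/(8\tau_1)$.

\paragraph{The one-step error.}
Consider a step $[t,t+h]$ in the window such that $t+\theta h\in I$ for some
$\theta\in[\kappa,1-\kappa]$. Fix $x\in U$, put $\varepsilon=\sqrt h$, and use
the variable $v=(y-x)/\varepsilon$. The true kernel has density
$r(v)=\varphi(v)p_t(x+\varepsilon v)/p_{t+h}(x)$. Let $q(v)$ be any mixture of
$K$ Gaussians in the class. For $f\in L^1$ define
\[
(\cT f)(s)=\int f(v)\,\frac{\varphi_\theta(v-s)}{\varphi(v)}\dd v .
\]
Because $\kappa\le\theta\le1-\kappa$, the integral kernel and its
$s$-derivatives of order at most $n$ are bounded uniformly in $v$, $\theta$ and
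$|s|\le1$. Hence
\begin{equation}\label{eq:bounded}
\|j_n(\cT r-\cT q)\|\le C\|r-q\|_1 .
\end{equation}
The semigroup property of the heat kernel gives
\[
(\cT r)(s)=p_{t+\theta h}(x+\varepsilon s)/p_{t+h}(x).
\]
Gaussian integration shows that $\cT$ maps each component of $q$ to $e^Q$ for
some $Q\in\cQ$. In the diagonal class this holds because the integral
factorizes over coordinates. So $G(u)=p_{t+h}(x)(\cT q)(u/\varepsilon)$ is a
$K$-sum. Since $p_{t+h}$ is bounded and $\varepsilon^2\le\tau_1$, the bounds
\eqref{eq:dist} and \eqref{eq:bounded} give
\[
\delta\le\|j_n[p_{t+\theta h}(x+\cdot)]-j_nG\|\le C\varepsilon^{-n}\|r-q\|_1 .
\]
By Pinsker's inequality, $\KL(r\|q)\ge ch^n$. As $\int_Up_{t+h}$ is bounded
below, this step contributes at least $ch^n$ to \eqref{eq:chain}.

\paragraph{Summation over an arbitrary grid.}
Suppose that some step meets $I$ in an interval of length at least $|I|/4$.
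Take $t+\theta h$ to be the midpoint of that interval. Then
$\theta\in[\kappa,1-\kappa]$, and this step alone contributes at least
$c(|I|/4)^n$.

Otherwise the steps contained in $I$ have total length at least $|I|/2$. Use
$\theta=1/2$ for each of them. There are at most $T$ such steps, so by
convexity they contribute at least $c(|I|/2)^nT^{1-n}$. \qed

\subsection{Proof of Proposition~\ref{prop:match1}}\label{sec:proof-match1}

For $a\in\R$ and $b\ge0$, let $m_i(a,b)$ be the $i$th moment of
$\mathcal N(a,b)$. It is also the $i$th derivative of $e^{au+bu^2/2}$ at $0$.
Put
\[
\Gamma(a,b)=\frac{(m_0,\dots,m_{2K})}{1+m_{2K}}
\in\mathcal H:=\{z\in\R^{2K+1}:z_0+z_{2K}=1\}.
\]
We have $m_{2K}\ge(a^2+b)^K$ and $|m_i|\le m_{2K}^{i/2K}$, so
$\Gamma(a,b)\to(0,\dots,0,1)$ as $(a,b)\to\infty$. Thus $\Gamma$ is continuous
on the one-point compactification of the half-plane $b\ge0$. Identify this
compactification with the closed unit disc $\mathbb D$. The circle
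$\partial\mathbb D$ consists of the line $b=0$ and the point $\infty$. Let
$\mathcal B$ be the convex hull of $\Gamma(\partial\mathbb D)$, a compact
subset of $\mathcal H$.

\paragraph{The boundary of $\mathcal B$.}
This step is classical \cite{ks}. Each affine function on $\mathcal H$ takes
the value $P(a)/(1+a^{2K})$ at $\Gamma(a,0)$, for a polynomial $P\in J_{2K}$
that is nonzero when the function is. Its value at $\Gamma(\infty)$ is the
coefficient of $a^{2K}$ in $P$. In particular, $\mathcal B$ has nonempty
interior in $\mathcal H$.

A nonzero affine function that is nonnegative on $\mathcal B$ vanishes at no
more than $K$ points of the circle. Indeed, the real zeros of $P$ have even
multiplicity, and a zero at $\infty$ forces $\deg P\le2K-2$. The images of
these points under $\Gamma$ are linearly independent, by the Vandermonde
determinant. Applying this to a supporting function at $z\in\partial\mathcal B$
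shows that there is a unique probability measure $\sigma_z$ on the circle with
$\int\Gamma\dd\sigma_z=z$, and that it has at most $K$ atoms. Uniqueness and
weak compactness imply that $z\mapsto\sigma_z$ is weakly continuous.

The point $\Gamma(0,1)$ is represented by the probability measure proportional
to $(1+a^{2K})\varphi(a)\dd a$. This measure has infinite support, so
$\Gamma(0,1)$ is interior to $\mathcal B$. Choose a compact neighborhood $Z$ of
it in the interior of $\mathcal B$.

\paragraph{Contracting the circle.}
The map
\[
\Phi(z,\rho)=\int_{\partial\mathbb D}\Gamma(\rho\zeta)\,\sigma_z(\mathrm d\zeta),
\qquad z\in\partial\mathcal B,\quad0\le\rho\le1,
\]
is a homotopy in $\mathcal H$ from a constant map to the inclusion of
$\partial\mathcal B$. The inclusion is not null-homotopic in the complement of
any interior point of $\mathcal B$. So every point of $Z$ has the form
$\Phi(z,\rho)$.

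As $\rho\to1$ we have $\Phi(z,\rho)\to z$ uniformly. Since $Z$ has positive
distance from $\partial\mathcal B$, these representations all have
$\rho\le\rho_0$ for some $\rho_0<1$. Every point of $Z$ is therefore the vector
of derivatives at $0$ of a $K$-sum whose parameters $(a_j,b_j)$ lie in
$\rho_0\mathbb D$, a compact subset of the half-plane. Positive multiples of
these sums cover a neighborhood of $j_{2K}e^{u^2/2}$.
Remark~\ref{rem:scale} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:proof-gap}

A finite signed measure on $\R$ has \emph{at most $k$ sign changes} if $\R$ can
be split into $k+1$ consecutive intervals, possibly single points, on each of
which the measure has one sign. Adding an atom increases the number of sign
changes by at most two. Convolution with a Gaussian does not increase it; this
is the variation-diminishing property of the heat kernel
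\cite[Chapter~5]{karlin}.

Let $G=\sum_{j=1}^Lw_je^{a_ju+b_ju^2/2}$ be nonconstant. After lowering $L$ if
necessary, we may assume that all $w_j>0$. We use the following observation:
\begin{equation}\label{eq:growth}
\begin{gathered}
\text{a term with $(a_j,b_j)\ne(0,0)$ either grows at least exponentially}\\
\text{in one direction or tends to $0$ in both.}
\end{gathered}
\end{equation}
Thus $G$ is bounded or grows at least exponentially. In particular, it is not a
polynomial.

Suppose that the coefficients of orders $m+1,\dots,m+2L$ vanish. Here $m\ge0$,
since $G(0)>0$. Let $P=j_mG$, a nonzero polynomial of degree $d\le m$. Choose
$V>0$ with $V+b_j>0$ for all $j$, and put
\[
g(y)=\sum_{j=1}^Lw_j\varphi_{V+b_j}(y-a_j)-P(-\partial_y)\varphi_V(y).
\]
Then $\int e^{uy}g(y)\dd y=e^{Vu^2/2}(G(u)-P(u))$. This transform is not
identically zero and is $O(u^{m+2L+1})$. So $g$ is nonzero and orthogonal to
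all polynomials of degree at most $m+2L$. It follows that $g$ has at least
$m+2L+1$ sign changes. We now show that it has at most $d+2L$.

\paragraph{Replacing derivatives by atoms.}
For small $\eta>0$ write
\[
P\Bigl(\frac{e^{\eta u}-1}{\eta}\Bigr)=\sum_{i=0}^dc_ie^{i\eta u},
\qquad\sigma_\eta=\sum_{i=0}^dc_i\delta_{i\eta}.
\]
If $P_d$ is the leading coefficient of $P$, then
$\eta^dc_i\to P_d(-1)^{d-i}\binom di$. So the $c_i$ alternate in sign, and at
most $(d+2)/2$ of them are positive. Define $g_\eta$ by replacing
$P(-\partial_y)\varphi_V$ with $\sigma_\eta*\varphi_V$ in $g$. Then
$g_\eta\to g$ pointwise. Strict sign alternations persist under this limit, so
it suffices to bound the sign changes of $g_\eta$.

\paragraph{Counting along the heat flow.}
The function $g_\eta$ is the state at time $V$ of a heat flow that starts from
the zero measure and receives the following insertions. The atom
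$w_j\delta_{a_j}$ is inserted at time $-b_j$. The measure $-\sigma_\eta$ is
inserted at time $0$, just before any atoms with $b_j=0$.

If no $b_j$ is positive, then $-\sigma_\eta$ is inserted first, and it has $d$
sign changes. The $L$ later atoms bring the count to at most $d+2L$.

If some $b_j$ is positive, the measure is nonnegative just before
$-\sigma_\eta$ is inserted. Just afterwards, its negative part consists of at
most $(d+2)/2$ atoms, so it has at most $d+2$ sign changes. At most $L-1$ atoms
remain to be inserted. The final count is again at most $d+2L$.

Since $d\le m$, both cases give a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ramp}}\label{sec:proof-ramp}

Suppose that the jets of order $2K+1$ of a sequence of $K$-sums converge to
$1+u$. We omit the sequence index. The weights are bounded, because they are
nonnegative and their sum tends to $1$. Put $\lambda_j=|a_j|+|b_j|^{1/2}$.
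After passing to a subsequence, $k$ of the terms have convergent parameters
$(w_j,a_j,b_j)$, and the other $L=K-k$ terms have $\lambda_j\to\infty$. Call
the latter terms \emph{escaping}.

The $m$th derivative of $e^{au+bu^2/2}$ at $0$ is a polynomial $H_m(a,b)$
satisfying $H_m(\lambda a,\lambda^2b)=\lambda^mH_m(a,b)$. The whole jet and the
jet of the convergent terms are bounded, so
\begin{equation}\label{eq:escape}
\sum_{j\text{ escaping}}w_jH_m(a_j,b_j)=O(1)\qquad(0\le m\le2K+1).
\end{equation}
When $L\ge1$, put $M_m=\max_{j\text{ escaping}}w_j\lambda_j^m$. We claim that
\begin{equation}\label{eq:claim}
M_{2k+1}\to0 .
\end{equation}
Given the claim, the jet of order $2k+1$ of the escaping terms tends to zero.
The convergent terms then tend to a $k$-sum whose jet of order $2k+1$ is $1+u$.
This also holds when $L=0$. It is impossible for $k=0$, and it contradicts
Lemma~\ref{lem:gap} for $k\ge1$. So it remains to prove \eqref{eq:claim}.

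\paragraph{Sorting the escaping terms by scale.}
If \eqref{eq:claim} fails, pass to a subsequence on which $M_{2k+1}$ is bounded
below. Then $M_m\to\infty$ for each of the $2L$ orders
\[
m\in W:=\{2k+2,\dots,2K+1\}.
\]
Pass to a further subsequence so that, for all escaping indices and all
$m\in W$, the ratios $\lambda_j/\lambda_l$ converge in $[0,\infty]$, and the
quantities $w_j\lambda_j^m/M_m$ and $(a_j/\lambda_j,b_j/\lambda_j^2)$ converge.
Put $j$ and $l$ in the same class if $\lambda_j/\lambda_l$ has a finite
positive limit. Number the classes $1,\dots,s$ by increasing scale, and let
$L_c$ be the size of class $c$.

Call an index $j$ \emph{active at $m$} if $w_j\lambda_j^m/M_m$ has a positive
limit, and call a class active at $m$ if it contains such an index. Some class
is active at each $m\in W$. If $j$ is active at $m$ and $l$ is active at
$m'>m$, then
\[
w_l\lambda_l^m=O(w_j\lambda_j^m),\qquad
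w_j\lambda_j^{m'}=O(w_l\lambda_l^{m'}).
\]
Multiplying these gives $\lambda_j=O(\lambda_l)$. So the class of $l$ is at
least the class of $j$. This monotonicity has two consequences. First, at most
$s-1$ orders in $W$ have more than one active class. Second, the orders at
which $c$ is the only active class form a set $W_c$ of consecutive integers.

\paragraph{Bounding the length of $W_c$.}
Suppose that $W_c$ is nonempty, with least element $m_0$. Let $\lambda$ be the
scale $\lambda_j$ of one fixed member of class $c$. For each $j$ in this class,
\[
\Bigl(\frac{a_j}{\lambda},\frac{b_j}{\lambda^2}\Bigr)\to(\alpha_j,\beta_j)\ne(0,0),
\qquad
\frac{w_j\lambda^{m_0}}{M_{m_0}}\to\omega_j\in[0,\infty),
\]
and some $\omega_j$ is positive. For $m\in W_c$ the class is active at both $m$
and $m_0$, so $M_m$ is comparable to $M_{m_0}\lambda^{m-m_0}$. Divide
\eqref{eq:escape} by this last quantity, which tends to infinity. The other
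classes are inactive at $m$ and vanish in the limit. We obtain
\[
\sum_{j\in c}\omega_jH_m(\alpha_j,\beta_j)=0\qquad(m\in W_c).
\]
The $L_c$-sum $\sum_{j\in c}\omega_je^{\alpha_ju+\beta_ju^2/2}$ is nonconstant
by \eqref{eq:growth}. Lemma~\ref{lem:gap} gives $|W_c|\le2L_c-1$. Therefore
\[
2L=|W|\le(s-1)+\sum_{c=1}^s(2L_c-1)=2L-1 .
\]
This contradiction proves \eqref{eq:claim}. \qed

\subsection{Proof of Proposition~\ref{prop:matchD}}\label{sec:proof-matchD}

\paragraph{A sufficient condition.}
Put $k=2$ for the full class and $k=1$ for the diagonal class, so that
$J_k\subset\cQ$. Suppose that $G_0=\sum_{j=1}^Kw_je^{Q_j}$ has positive weights
and satisfies:
\begin{enumerate}[label=(\alph*)]
\item $j_nG_0=1$;
\item for each form $P$ of degree $m\le n-k$, some linear combination of the
$e^{Q_j}$ equals $P+O(|u|^{m+1})$.
\end{enumerate}
Consider the map $(R_j)_j\mapsto j_n\sum_jw_je^{Q_j+R_j}$ from $J_k^K$ to
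$J_n$. It sends $0$ to $1$, and its derivative there is
$(R_j)_j\mapsto j_n\sum_jw_jR_je^{Q_j}$. Every monomial of degree at most $n$
is a product of monomials of degrees at most $k$ and at most $n-k$. By (b), it
is the lowest-order part of an element in the image of the derivative. Downward
induction on the degree shows that the derivative is onto. Hence the map takes
a bounded neighborhood of $0$ onto a neighborhood of $1$. After absorbing the
constants $R_j(0)$ into the weights, Remark~\ref{rem:scale} gives matching.

We build $G_0$ from the $m$-point Gauss--Hermite rule for $\mathcal N(0,1)$,
with distinct nodes $\xi_i$ and positive weights $\omega_i$. The rule is exact
up to degree $2m-1$, so
\[
\gamma_m(s):=\sum_{i=1}^m\omega_ie^{\xi_is-s^2/2}=1+O(s^{2m}).
\]
By the Vandermonde determinant, for each $d<m$ some linear combination of the
terms of $\gamma_m$ equals $s^d+O(s^{d+1})$.

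\paragraph{Proof of (i).}
Powers of linear forms span the forms of any given degree. Choose
$N=\binom{D+n-3}{n-2}$ linear forms $s_1,\dots,s_N$ whose $(n-2)$th powers span
the forms of degree $n-2$. Differentiation shows that their $d$th powers span
the forms of degree $d$ for every $d\le n-2$. Take
$G_0=N^{-1}\sum_l\gamma_{n-1}(s_l)$. Then (b) holds, and (a) holds because
$2(n-1)\ge n+1$.

\paragraph{Proof of (ii).}
Let $G_0$ be the average of $\prod_{i\in S}\gamma_n(u_i)$ over all subsets
$S\subset\{1,\dots,D\}$ of size $n-1$. This is a diagonal sum with
$n^{n-1}\binom D{n-1}$ terms, and it satisfies (a). A monomial of degree at
most $n-1$ involves only variables from one such $S$, each with exponent less
than $n$. This gives (b).

\paragraph{Proof of (iii).}
Choose linear forms $s_0,\dots,s_D$ with sum zero such that
$s_1-s_0,\dots,s_D-s_0$ are a basis. For quadratic forms $R_0,\dots,R_D$ with
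sum zero, the expansion $e^{s-s^2/2}=1+s-s^3/3+O(s^4)$ gives
\[
j_3\Bigl[\frac1{D+1}\sum_{j=0}^De^{s_j-s_j^2/2+R_j}\Bigr]
=1+\frac1{D+1}\Bigl(\sum_{j=1}^D(s_j-s_0)R_j-\frac13\sum_{j=0}^Ds_j^3\Bigr).
\]
The forms $R_1,\dots,R_D$ are free. So the right side can be made $1+P$ for any
cubic form $P$, with the $R_j$ affine in $P$. Every element of $J_3$ with
constant term $1$ equals $j_3[e^Q(1+P)]$, where $Q\in J_2$ and $P$ are read
from its logarithm. Bounded sets of jets thus give sums of bounded size.

\paragraph{Proof of (iv).}
Write the jet as $j_2\exp(a\cdot u+u^\top Bu/2)$, and let $b$ be the least
eigenvalue of $B$. The matrix $B-bI$ is positive semidefinite of rank at most
$D-1$. It is therefore the covariance of a centered uniform measure on $D$
points $a_1,\dots,a_D$, namely a linear image of a regular simplex. These
points are bounded in terms of $B$. The diagonal sum
$D^{-1}\sum_je^{(a+a_j)\cdot u+b|u|^2/2}$ has the required jet. \qed

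\section{Examples: ramp and hypercube targets}\label{sec:example}

\subsection{A ramp on the line}

Let $\mu_A$ have density $(1+x/A)/(2A)$ on $[-A,A]$. This is the density $f_A$
in \eqref{eq:dilate} for $f(u)=(1+u)/2$ on $[-1,1]$. By
Proposition~\ref{prop:ramp}, there is a constant $A_K$ such that \eqref{eq:bad}
holds with $n=2K+1$ at $(\tau_0,0)$ whenever $A\ge A_K\sqrt{\tau_0}$. For these
targets,
\[
\cE_K(\mu_A,T)=\Theta(T^{-2K}).
\]
So the barrier already applies to a log-concave target.

\subsection{The vertices of a hypercube}

Let $\mu$ be uniform on $\{-1,1\}^D$. We show that
\begin{equation}\label{eq:cube}
\cE_K^{\full}(\mu,T)=\Theta(T^{-2})\qquad\text{for }1\le K\le\lceil D/2\rceil .
\end{equation}
Here $\log p_t(x)=-|x|^2/2t+\sum_i\log\cosh(x_i/t)+\text{const}$. At
$x=(t,\dots,t)$, the cubic part of $\log p_t(x+u)$ is a nonzero multiple of
$\sum_iu_i^3$.

Suppose that this cubic vanishes on a subspace $V$. Choose $v\in V$ with
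largest support $S$, so that $V\subset\R^S$. By polarization, the bilinear form
$(y,z)\mapsto\sum_{i\in S}v_iy_iz_i$ vanishes on $V\times V$. This form is
nondegenerate on $\R^S$, so $\dim V\le|S|/2\le D/2$.

For $K\le\lceil D/2\rceil$ we have $D-K+1>D/2$. Property \eqref{eq:subspace}
passes to limits of jets with positive limiting constant term, because the
Grassmannian is compact. Hence \eqref{eq:bad} holds with $n=3$.
Proposition~\ref{prop:lower} gives the lower bound in \eqref{eq:cube}, and one
Gaussian attains the upper bound. In particular, the exponent in the
$O(T^{-2})$ bound of \cite{akhtar} is optimal in every dimension.

\end{document}
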